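# Sharp Bounds on Causal Effects in Experiments with Spillovers and Strategic Take-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows what a randomized saturation experiment reveals about spillovers when each person's take-up responds to the take-up rate of her peers. We assume that outcomes are bounded and depend only on own treatment and that rate, and we impose no functional form. When take-up decisions are complements, weighting by the within-group first stage gives closed-form bounds on the mean outcome as a function of peer take-up. The bounds hold at every group size, under one- or two-sided non-compliance. Our main result is that they are sharp in the large-group model, given continuously distributed saturations and a regularity condition on observed take-up rates. Every curve between the bounds is generated by threshold games that reproduce the data. Under one-sided non-compliance, smoothness and a bounded social multiplier, we also obtain sharp large-group bounds on direct and indirect effects that allow for strategic substitutes. With uniformly distributed saturations, the complementarity bounds on weighted averages of the curve can be estimated at the parametric rate whatever the group size.

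## 1 Introduction

A randomized saturation experiment varies both who is offered a treatment and how many of her peers are offered it (Hudgens and Halloran, 2008). If offers can be declined, the share of a group that ends up treated is chosen by its members, and comparing saturations measures only the effect of offering the program. To learn how far a job placement service displaces non-participants, one needs the mean outcome as a function of the share of peers who *receive* it.

DiTraglia, García-Jimeno, O'Keeffe-O'Donovan and Sánchez-Becerra (2023), henceforth DGOS, recover this function in a random coefficients model with large groups and one-sided non-compliance. Their central assumption is *individualized offer response* (IOR): nobody's take-up depends on the offers made to others. IOR is hardest to defend where spillovers matter most. In their application the estimated benefit of enrolling rises with the enrollment of others, so workers who saw their peers enroll would have a reason to follow. DGOS leave open whether causal effects can be identified, or at least bounded, without IOR.

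In this paper we answer that question for take-up that is the equilibrium of a game. As in DGOS, spillovers stay within known groups and operate through the peer take-up rate. We replace their random coefficients model with bounded outcomes, and IOR with *complementarity*: an extra offer never discourages anyone. Groups may differ arbitrarily in both their take-up games and their outcome functions.

Our approach rests on a simple decomposition. Raising a group's saturation raises take-up in two ways. Newly offered people enroll, and others follow them. The first channel is observed in every group, as the gap in take-up between its offered and unoffered members. The second is hidden, but its sign is known. We show that weighting by the observed gap counts each group *at most once* at each take-up rate. The weighted outcomes therefore give a lower bound, and the weight that is missing gives the width of the bounds.

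Theorem 1 establishes these bounds at every group size. For spillovers on the untreated under one-sided non-compliance, it allows take-up to spread along an arbitrary unobserved network. Theorem 2, our main result, shows that the bounds are exactly the identified set in large groups, provided that saturations are continuously distributed and take-up rates satisfy a regularity condition. The reason is that such data can always be reproduced by groups that obey IOR except at finitely many tipping points, where they jump over a range of take-up rates. Theorem 3 rules out tipping by bounding the social multiplier. Under one-sided non-compliance and smoothness, it gives sharp large-group bounds on direct and indirect effects, for substitutes as well as complements.

Among papers that allow spillovers in take-up, Imai et al. (2021) and Hoshino and Yanagi (2024) identify effects that are defined relative to the design. Vazquez-Bare (2023) identifies local effects in pairs, and restricts heterogeneity to handle larger groups. Nibbering and Oosterveen (2025) bound local effects by comparing assignments in which all or no peers are offered, using monotone response and selection. Acerenza et al. (2026) characterize sharp bounds in take-up games with discrete variables through a linear program over latent types. Manski (2013) and Lazzati (2015) derive bounds from monotonicity of social interactions. To our knowledge, no earlier work gives a closed-form identified set for the spillover curve under strategic take-up.

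Our paper also relates to work on instruments for a continuous treatment. Imbens and Newey (2009) obtain point identification when first-stage heterogeneity is scalar. Kasy (2014) proposed using monotonicity in the instrument instead, but Hoderlein et al. (2017) showed that more is needed. A saturation experiment supplies something that is absent from these models: an observed lower bound on each group's own first-stage slope. Our bounds take the forms introduced by Manski (1990), Horowitz and Manski (1995) and Lee (2009).

Section 2 sets out the model, Section 3 gives the identification results, and Section 4 treats inference. Section 5 concludes. All proofs are in the appendix.

## 2 Notation and Assumptions

Each group $g$ has $n=m+1\ge 2$ members, labeled at random. If sizes vary, condition on size. Person $(i,g)$ has a binary offer $Z_{ig}$, a binary take-up decision $D_{ig}$ and an outcome $Y_{ig}$. The other $m$ members are her *neighbors*. Let $R_{ig}$ be the number of her neighbors who are offered treatment and $\bar D_{ig}$ the share who take it up. Write $\mathbf D_g(\mathbf z)$ for the group's take-up vector under offers $\mathbf z$.

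**Assumption 1 (Design).** The saturation $S_g$ has a known distribution with $\mathbb P(0<S_g<1)>0$. Given $S_g$, offers are independent Bernoulli$(S_g)$ draws. Saturations and offers are jointly independent of all potential outcome and take-up functions.

**Assumption 2 (Outcomes).** $Y_{ig}=Y_{ig}(D_{ig},\bar D_{ig})$, where $Y_{ig}(d,x)\in[0,1]$.

**Assumption 3 (Complementarity).**

(i) If $\mathbf z\le\mathbf z'$ then $\mathbf D_g(\mathbf z)\le\mathbf D_g(\mathbf z')$.

(ii) If person $j$ takes up without an offer at $\mathbf z$, then adding an offer to $j$ leaves $\mathbf D_g(\mathbf z)$ unchanged.

Part (ii) is vacuous under one-sided non-compliance. It is weaker than the irrelevance condition of Nibbering and Oosterveen (2025). IOR with no defiers implies both parts.

Both parts also hold at the least or the greatest equilibrium of any game whose best responses are nondecreasing functions of one's own offer and of others' take-up. Part (i) is then standard (Milgrom and Roberts, 1990). For part (ii), the take-up vectors before and after the extra offer are each equilibria of both games, so an extremal selection makes them equal.

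To define our targets, fix an offer status $z\in\{0,1\}$ and suppose that there is a latent best response $b_{ig}(z,\cdot)$ with

$$D_{ig}=b_{ig}(z,\bar D_{ig})\quad\text{whenever } Z_{ig}=z. \tag{1}$$

Under one-sided non-compliance, (1) holds automatically for $z=0$, with $b_{ig}(0,\cdot)=0$, on any network. It holds for both values of $z$ in threshold games (Granovetter, 1978). Define

$$\mu_z(x)=\mathbb E\big[Y_{ig}\big(b_{ig}(z,x),x\big)\big].$$

This is the mean outcome of a person with offer status $z$ when her neighbors' take-up rate is held at $x$.

Under one-sided non-compliance $\mu_0(x)=\mathbb E[Y_{ig}(0,x)]$, so differences of $\mu_0$ are the population indirect effects studied by DGOS. Moreover, $\{\mu_1(x)-\mu_0(x)\}/\mathbb E[b_{ig}(1,x)]$ is the average direct effect for those who would accept an offer at $x$.

## 3 Identification

### 3.1 Weighting by the Within-Group First Stage

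Let $\widehat P_{1,ig}$ and $\widehat P_{0,ig}$ be the take-up rates among the offered and the unoffered neighbors of $(i,g)$. Set $\widehat P_{1,ig}=1$ if no neighbor is offered, and $\widehat P_{0,ig}=0$ if all are. The within-group first stage is

$$\widehat C_{ig}=\widehat P_{1,ig}-\widehat P_{0,ig}.$$

Under one-sided non-compliance and $R_{ig}>0$, this is the statistic that DGOS use to estimate the share of compliers. They condition on it, whereas we multiply by it. For $x\in\{0,1/m,\dots,1\}$ define

$$L^n_z(x)=\sum_{r=0}^m\mathbb E\big[\widehat C_{ig}\,Y_{ig}\,\mathbf 1\{\bar D_{ig}=x\}\mid Z_{ig}=z,\ R_{ig}=r\big], \tag{2}$$

and let $\pi_z^n(x)$ be the same sum with $Y_{ig}$ replaced by one.

Holding $Z_{ig}=z$, call $x$ *in range* if it lies weakly between the values that $\bar D_{ig}$ takes when no neighbor and when every neighbor is offered. Let $q_z(x)$ be the probability that $x$ is in range.

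**Theorem 1.** *Under Assumptions 1–3 and (1), for every $n\ge2$:*

*(i) $L_z^n(x)\le\mu_z(x)\le L_z^n(x)+1-\pi_z^n(x)$.*

*(ii) $0\le\pi_z^n(x)\le q_z(x)$. The second inequality is an equality for all $x$ if and only if, almost surely and holding $Z_{ig}=z$, no neighbor's take-up depends on another neighbor's offer.*

The width of the bounds has two sources. The term $1-q_z(x)$ comes from groups for which $x$ is out of range, and is present even under IOR. The term $q_z(x)-\pi_z^n(x)$ is the cost of strategic take-up. If IOR happens to hold, the bounds collapse to a point wherever $q_z(x)=1$, although the researcher has not assumed IOR.

For intuition, imagine offering treatment to a person's neighbors one at a time, in random order. Take-up first equals $x$ at most once. The sum in (2) counts the occasions on which this happens at the outset, or because the latest recipient accepts. It misses the groups that a cascade carries past $x$. Although the experiment makes all offers at once, symmetry tells us the chance that the latest recipient was one who accepted. This is the random-chain argument behind the identity of Ahlswede and Zhang (1990), combined with a subtraction of always-takers like that of Abadie (2003).

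### 3.2 The Identified Set in Large Groups

To ask whether the bounds can be improved we pass to large groups, the setting for which the DGOS estimator is designed. All functions below are jointly measurable.

**Assumption 4 (Large Groups).** Each group has a continuum of members $i\in[0,1]^2$, with outcomes $Y_{ig}(d,x)\in[0,1]$ and binary best responses $b_{ig}(0,x)\le b_{ig}(1,x)$. Let $F_{zg}(x)=\int b_{ig}(z,x)\,di$. At saturation $s\in(0,1)$ the take-up rate $X_g(s)$ solves

$$x=(1-s)F_{0g}(x)+sF_{1g}(x). \tag{3}$$

With $P_{zg}(s)=F_{zg}(X_g(s))$, the first stage $C_g(s)=P_{1g}(s)-P_{0g}(s)$ is positive. The saturation $S_g$ is independent of these objects.

Write $X_g=X_g(S_g)$ and $C_g=C_g(S_g)$. We observe $S_g$ and the whole within-group distribution of $(Z,D,Y)$. Here $Z\sim\text{Bernoulli}(S_g)$ is independent of $i$, $D=b_{ig}(Z,X_g)$ and $Y=Y_{ig}(D,X_g)$. Two populations of groups are *observationally equivalent* if these data have the same distribution.

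Let $V_{zg}(x)=\int Y_{ig}(b_{ig}(z,x),x)\,di$, so that $\mu_z(x)=\mathbb E[V_{zg}(x)]$. The data reveal $X_g$, $C_g$ and the mean outcomes $\bar Y_{zg}=V_{zg}(X_g)$.

**Assumption 5 (Complementarity in Large Groups).** $b_{ig}(z,x)$ is nondecreasing in $x$, and $X_g(s)$ is nondecreasing in $s$.

Equation (3) may have many solutions, and any nondecreasing selection is allowed. Let $\nu_s$ be the distribution across groups of $\mathbf P_g(s)=(P_{0g}(s),P_{1g}(s))$, and let $d_{TV}$ denote total variation distance.

**Assumption 6 (Regularity).** $\Lambda\equiv\sup\sum_k d_{TV}(\nu_{s_k},\nu_{s_{k+1}})<\infty$, where the supremum is over finite increasing sequences in $(0,1)$.

Assumption 6 concerns observables. It holds under IOR. It also holds if $\nu_s$ has a density, on the unit square or on $\{0\}\times[0,1]$, that is absolutely continuous in $s$ with a jointly integrable derivative. It excludes a population of identical groups with smooth strategic feedback, whose common path the experiment would simply trace out.

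The large-group counterparts of (2) are the densities $L_z$ and $\pi$ defined, for Borel sets $B\subset[0,1]$, by

$$\begin{aligned}\int_BL_z(x)\,dx&=\int_0^1\mathbb E\big[C_g\bar Y_{zg}\mathbf 1\{X_g\in B\}\mid S_g=s\big]\,ds,\\ \int_B\pi(x)\,dx&=\int_0^1\mathbb E\big[C_g\mathbf 1\{X_g\in B\}\mid S_g=s\big]\,ds.\end{aligned}\tag{4}$$

**Theorem 2.** *Suppose that Assumptions 4–5 hold and $S_g$ has a positive density on $(0,1)$. Fix $z\in\{0,1\}$.*

*(i) The densities in (4) exist, $0\le\pi\le1$, and*

$$L_z(x)\le\mu_z(x)\le L_z(x)+1-\pi(x)\quad\text{for almost every }x. \tag{5}$$

*(ii) Suppose that Assumption 6 also holds. Then every measurable function satisfying (5) equals $\mu_z$, almost everywhere, in some observationally equivalent population that satisfies Assumptions 4–5. In this population every group plays the least equilibrium of a threshold game, and $\mathbf P_g(s)$ is a step function with finitely many steps. Its non-compliance is one-sided if that of the true population is.*

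The band (5) is therefore the identified set for the entire curve. The other features of the data, including the within-group distributions of outcomes, cannot narrow it. Nor does it help to know that groups play their least equilibrium.

Sharpness holds for $\mu_0$ and for $\mu_1$ separately. Differencing the two bands gives valid bounds on $\mu_1-\mu_0$, which we do not claim are sharp.

The width of the band has an economic meaning. Suppose that $F_{zg}$ and $X_g$ are continuously differentiable, and let $\rho_g=(1-s)F_{0g}'+sF_{1g}'$ be the slope of the aggregate best response at equilibrium. Differentiating (3) gives $X_g'=C_gM_g$, where $M_g=1/(1-\rho_g)$ is the social multiplier. Changing variables in (4), at almost every $x$ that all groups reach,

$$1-\pi(x)=1-\mathbb E[1/M_g]=\mathbb E[\rho_g], \tag{6}$$

with each group evaluated at the saturation that brings it to $x$. Thus the width equals the average strength of strategic feedback, and the experiment identifies this average.

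### 3.3 Bounded Social Multipliers

The populations that attain (5) feature tipping points. A researcher may be willing to exclude these. She may also want to allow substitutes, as when people free-ride on the vaccination of others. The following assumption replaces Assumptions 5–6.

**Assumption 7 (Bounded Multiplier).** Non-compliance is one-sided, so that $F_{0g}=0$, and:

(i) $X_g$ is continuously differentiable with $X_g'>0$, and $M_g(s)=X_g'(s)/C_g(s)$ lies in $[M_L,M_U]$ for known constants $0\le M_L<M_U<\infty$.

(ii) The $w$-quantile $\xi(s,w)$ of $X_g(s)$ is continuously differentiable on $(0,1)^2$, with positive partial derivatives $\xi_s$ and $\xi_w$.

Complements correspond to $M_L=1$, and substitutes to $[M_L,M_U]=[0,1]$. Consider the target

$$\theta=\int\{\omega_0(x)\mu_0(x)+\omega_1(x)\mu_1(x)\}\,dx.$$

The weights are bounded, and vanish above some $\bar x$ such that $X_g(1-)\ge\bar x$ almost surely. Indirect effects have $\omega_1=0$, and direct effects have $\omega_1=-\omega_0$. The normalizing share $\mathbb E[F_{1g}(x)]=\mathbb E[x/X_g^{-1}(x)]$ is point identified for $0<x<\bar x$, because $\mathbb P(X_g^{-1}(x)\le s)=\mathbb P(X_g(s)\ge x)$.

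Let $H_g=\omega_0(X_g)\bar Y_{0g}+\omega_1(X_g)\bar Y_{1g}$, and let $Q(s,w,u)$ be its $u$-quantile given $S_g=s$ and $X_g=\xi(s,w)$. Define

$$\tau(s,w)=\frac{s\,\xi_s/\xi-M_L}{M_U-M_L},$$

$$\theta_U=\int_0^1\!\!\int_0^1\frac{\xi}{s}\left\{M_L\int_0^1Q\,du+(M_U-M_L)\int_{1-\tau}^1Q\,du\right\}dw\,ds, \tag{7}$$

and define $\theta_L$ by replacing $\int_{1-\tau}^1$ with $\int_0^\tau$.

**Theorem 3.** *Suppose that Assumptions 4 and 7 hold and $S_g$ has a positive density on $(0,1)$. Then $0\le\tau\le1$, and the identified set for $\theta$ is an interval with endpoints $\theta_L$ and $\theta_U$. It is a single point if and only if, for almost every $(s,w)$, either $\tau\in\{0,1\}$ or $H_g$ is conditionally degenerate.*

The data reveal the average multiplier among groups with a given saturation and take-up rate. They do not reveal which of these groups have the large multipliers. The bounds assign the large multipliers to the groups with the highest or the lowest outcomes. Their width therefore depends on the dispersion of group means rather than on the full range of the outcome. The control function estimand of Imbens and Newey (2009) is the point of the interval at which all of these groups share one multiplier.

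### 3.4 Identification in Practice

As an example, let non-compliance be one-sided and $F_{1g}(x)=c_g+\beta x$, with $\beta\ge0$ and $0<c_g\le1-\beta$. Then (6) equals $\mathbb E[\beta x/(c_g+\beta x)]$, the average share of participants who were drawn in by their peers. With $c_g$ near $0.35$ and $\beta=0.1$, the width at $x=0.2$ is about $0.05$.

The total area of the band is also easy to compute. Setting $B=[0,1]$ in (4),

$$\begin{aligned}\int_0^1(1-\pi)\,dx={}&1-\mathbb E[X_g(1-)-X_g(0+)]\\&+\int_0^1\mathbb E\big[P_{1g}(1-)-P_{1g}(s)+P_{0g}(s)-P_{0g}(0+)\big]\,ds.\end{aligned}$$

The first line is due to take-up rates that are out of range. The second is determined by the regression of take-up on saturation, which DGOS propose as a test of IOR. Under the conditions of Theorem 2, that regression also measures exactly how much identification is lost when IOR fails.

Many experiments use only a few saturations. In the linear model that DGOS estimate, two are enough for valid bounds. For saturations $0<s<s'<1$, write $\Delta(A_g)=\{\mathbb E[A_g\mid S_g=s']-\mathbb E[A_g\mid S_g=s]\}/(s'-s)$.

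**Lemma 1.** *Suppose that Assumptions 4–5 hold, non-compliance is one-sided, $V_{0g}(x)=\alpha_g+\gamma_gx$, and $\mathbb E[1/C_g(s)]<\infty$. Then*

$$\Delta(\bar Y_{0g}/C_g)\le\mathbb E[\gamma_g]\le\Delta(\bar Y_{0g}/C_g)-\Delta(1/C_g).$$

These bounds coincide under IOR. We do not claim that they are sharp.

## 4 Estimation and Inference

We now return to groups of size $n$. Fix $z$ and a weight function with $|\omega|\le1$, with positive and negative parts $\omega_+$ and $\omega_-$. Consider

$$\theta^n=\frac1n\sum_{t=0}^m\omega(t/m)\,\mu_z(t/m).$$

A weight that is positive at high take-up rates and negative at low ones gives an indirect effect. Let $[\theta_L^n,\theta_U^n]$ be the bounds on $\theta^n$ implied by Theorem 1(i).

Let $R_g$ be the total number of offers in group $g$. Define $p(r)=\mathbb P(R_g=r)$ and $\kappa=n\min_{0\le r\le n}p(r)$. For a function $h$, let $\Gamma_g(h)$ be the average of $\widehat C_{ig}\,h(\bar D_{ig},Y_{ig})$ over members with $Z_{ig}=z$, divided by $n\,p(R_g)$. Set $\Gamma_g(h)=0$ if there are no such members. With $h_L(x,y)=\omega(x)y+\omega_-(x)$ and $h_U(x,y)=\omega(x)y-\omega_+(x)$, our estimators are

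$$\widehat\theta_L=\frac1G\sum_{g}\Gamma_g(h_L)-\frac1n\sum_t\omega_-(t/m),\qquad\widehat\theta_U=\frac1G\sum_{g}\Gamma_g(h_U)+\frac1n\sum_t\omega_+(t/m).$$

**Theorem 4.** *Suppose that the conditions of Theorem 1 hold and we observe $G$ independent, identically distributed groups. Then $\widehat\theta_L$ and $\widehat\theta_U$ are unbiased for $\theta_L^n$ and $\theta_U^n$, with variances at most $1/(\kappa^2G)$. For $e=\kappa^{-1}\sqrt{2\log(2/\alpha)/G}$, the interval $[\widehat\theta_L-e,\ \widehat\theta_U+e]$ covers $\theta^n$ with probability at least $1-\alpha$.*

If $S_g$ is uniform then $p(r)=1/(n+1)$ and $\kappa\ge2/3$, so no condition linking $n$ to $G$ is needed. With a few fixed saturations $\kappa$ is exponentially small in $n$. The nonparametric bounds therefore call for designs that spread saturations out.

Suppose that $S_g$ is uniform, $\omega$ is continuous, and the within-group distribution of $(Z,D,Y)$ converges in law to that of a large-group population. Then $\theta_U^n-\theta_L^n\to\int|\omega|(1-\pi)\,dx$ by bounded convergence.

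One might hope that the sampling noise in finite groups reveals more than this limit does. The next result shows that in the worst case it does not, unless there are exponentially many groups. The *$n$-person version* of a large-group population draws $n$ members independently from each group. They receive Bernoulli offers and play the least equilibrium of (1).

**Theorem 5.** *Suppose that the conditions of Theorem 2(ii) hold, $\omega$ is continuous, and $\varepsilon>0$. There are constants $K,c>0$ and two populations, both satisfying Assumptions 4–5 and observationally equivalent to the true one, whose $n$-person versions have the following properties for all large $n$.*

*(i) Their values of $\theta^n$ differ by at least $\int|\omega|(1-\pi)\,dx-\varepsilon$.*

*(ii) The distributions of one group's data are within $Ke^{-cn}$ in total variation.*

*Hence any confidence interval with coverage $1-\alpha$ in both versions is, in each of them, at least as long as the quantity in (i) with probability at least $1-2\alpha-GKe^{-cn}$.*

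This is a worst-case statement over populations with a given large-group limit. It does not say that Theorem 1 is sharp for every distribution at a fixed $n$.

## 5 Conclusion

Randomized saturation experiments remain informative about structural spillover effects when take-up is strategic. Under complementarity, weighting by the within-group first stage bounds the spillover curve at every group size. In large groups with continuous saturations and regular take-up rates, these bounds exhaust the information in the data.

Two questions remain open. One is the exact identified set at a fixed group size. The other is how far shape restrictions on outcomes, such as linearity or smoothness, can narrow the set. Our sharpness results place no such restrictions.

## Appendix A: Proofs

### Proof of Theorem 1

Fix person $i$, hold her offer at $z$, and condition on all latent functions. Let $\mathcal D(A)$ be the set of neighbors who take up when the set $A$ of neighbors is offered. Order the neighbors uniformly at random as $j_1,\dots,j_m$. Put $A_r=\{j_1,\dots,j_r\}$, $T_r=|\mathcal D(A_r)|$ and $t=mx$. Define the events

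$$E_0=\{T_0=t\},\qquad E_r=\{j_r\in\mathcal D(A_r)\setminus\mathcal D(A_{r-1}),\ T_r=t\}\quad(r\ge1).$$

By Assumption 3(i), $T_r$ is nondecreasing, and on $E_r$ the index $r$ is the first with $T_r=t$. The events are therefore disjoint, and

$$\lambda(x)\equiv\sum_{r=0}^m\mathbb P(E_r)\le\mathbf 1\{T_0\le t\le T_m\}. \tag{A.1}$$

If $j_r\in\mathcal D(A_{r-1})$, Assumption 3(ii) gives $\mathcal D(A_r)=\mathcal D(A_{r-1})$. Hence for $r\ge1$,

$$\mathbf 1_{E_r}=\mathbf 1\{j_r\in\mathcal D(A_r),\,T_r=t\}-\mathbf 1\{j_r\in\mathcal D(A_{r-1}),\,T_{r-1}=t\}.$$

Given $A_r$, the index $j_r$ is uniform on $A_r$. Given $A_{r-1}$, it is uniform on the complement of $A_{r-1}$. Thus

$$\mathbb P(E_r)=\mathbb E\big[\widehat P_1(A_r)\mathbf 1\{T_r=t\}\big]-\mathbb E\big[\widehat P_0(A_{r-1})\mathbf 1\{T_{r-1}=t\}\big].$$

Summing over $r$, and using the conventions $\widehat P_1(A_0)=1$ and $\widehat P_0(A_m)=0$,

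$$\lambda(x)=\sum_{r=0}^m\mathbb E\big[\widehat C(A_r)\mathbf 1\{T_r=t\}\big].$$

By Assumption 1, given $Z_{ig}=z$ and $R_{ig}=r$, the set of offered neighbors is distributed as $A_r$ and is independent of the latent functions. On $\{Z_{ig}=z,\bar D_{ig}=x\}$ the outcome equals the latent variable $V=Y_{ig}(b_{ig}(z,x),x)$. Averaging over the latent functions gives $L_z^n(x)=\mathbb E[\lambda(x)V]$ and $\pi_z^n(x)=\mathbb E[\lambda(x)]$. Therefore

$$\mu_z(x)-L_z^n(x)=\mathbb E[(1-\lambda(x))V]\in[0,\,1-\pi_z^n(x)],$$

which proves (i).

The inequalities in (ii) follow from (A.1). Summed over $t$, the gap in (A.1) equals

$$T_m-T_0-\mathbb E\,\#\{r\ge1:j_r\in\mathcal D(A_r)\setminus\mathcal D(A_{r-1})\}.$$

This is the expected number of neighbors who begin to take up at a step where the offer goes to someone else. Every pair $(A,j)$ with $j\notin A$ occurs as some $(A_{r-1},j_r)$ with positive probability. So the gap vanishes exactly when no neighbor's offer ever changes another neighbor's take-up. ∎

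### Two tools for constructing populations

**Lemma A.1 (Step Coupling).** *Let $\nu_s$, $0<s<1$, be distributions on $[0,1]^2$ that are stochastically nondecreasing in the componentwise order and satisfy Assumption 6. Then there is a random nondecreasing, left-continuous step function $\mathbf W$, with finitely many steps, such that $\mathbf W(s)\sim\nu_s$ for almost every $s$.*

*Proof.* We use the following theorem of Strassen (1965). If two measures on $[0,1]^2$ have equal finite mass, and the second gives at least as much mass as the first to every closed upper set, then they have a coupling concentrated on $\{\mathbf p\le\mathbf p'\}$.

Divide $(0,1)$ into $N$ equal cells. Let $\nu$ and $\nu'$ be the distributions at two consecutive midpoints. The remainders $\nu-\nu\wedge\nu'$ and $\nu'-\nu\wedge\nu'$ each have mass $d_{TV}(\nu,\nu')$ and satisfy Strassen's condition. Couple them monotonically, and leave the common part $\nu\wedge\nu'$ in place. Chaining these couplings gives a random nondecreasing function $\mathbf W^N$ that is constant on cells and has at most $\Lambda$ jumps in expectation.

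By Helly's theorem, the set $\mathcal W$ of nondecreasing maps $(0,1)\to[0,1]^2$ is compact in $L^1$. So $\mathbf W^N$ converges in distribution to some $\mathbf W$ along a subsequence. The subset $\mathcal W_j$ of step functions with at most $j$ jumps is closed, being the continuous image of a compact set of jump locations and values. The portmanteau theorem and Markov's inequality give

$$\mathbb P(\mathbf W\in\mathcal W_j)\ge1-\Lambda/(j+1).$$

Hence $\mathbf W$ has finitely many steps almost surely. Take its left-continuous version.

For $\phi$ continuous on $[0,1]^3$, the map $\mathbf w\mapsto\int\phi(s,\mathbf w(s))\,ds$ is bounded and continuous on $\mathcal W$. Also $\int d_{TV}(\text{law of }\mathbf W^N(s),\nu_s)\,ds\le\Lambda/N$. It follows that

$$\mathbb E\int\phi(s,\mathbf W(s))\,ds=\iint\phi(s,\mathbf p)\,\nu_s(d\mathbf p)\,ds$$

for every such $\phi$, which gives the stated marginals. ∎

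**Outcome profiles.** At a take-up rate $x$, the members of a large group fall into three strata, according to whether $(b_{ig}(0,x),b_{ig}(1,x))$ equals $(1,1)$, $(0,1)$ or $(0,0)$. Let the *profile* $O_g(x)$ list the distributions of $(Y_{ig}(0,x),Y_{ig}(1,x))$ in the three strata, with a fixed convention for empty strata. Profiles lie in a compact metric space. The group's data are a function of $(S_g,\mathbf P_g(S_g),O_g(X_g))$.

We use the standard fact that a probability kernel into such a space can be written as a measurable function of its argument and a uniform variable. In particular, any measurable $F_0\le F_1$ and $O(\cdot)$ define a group. Give member $i=(i_1,i_2)$ the best response $b_i(z,x)=\mathbf 1\{i_1<F_z(x)\}$, and use $i_2$ to draw her outcomes at $x$ from the distribution for her stratum.

### Proof of Theorem 2

**Part (i).** Assumption 5 makes $\mathbf P_g(s)$ nondecreasing. So for $s<s'$,

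$$X_g(s')\ge(1-s')P_{0g}(s)+s'P_{1g}(s)=X_g(s)+(s'-s)C_g(s),$$

and $X_g'\ge C_g$ almost everywhere. If $I$ is an interval, then so is $X_g^{-1}(I)$. By monotonicity, the integral of $X_g'$ over $X_g^{-1}(I)$ is at most the length of $I$. Extending from intervals to open sets and then to Borel sets, we obtain

$$\int_0^1\phi(X_g(s))\,C_g(s)\,ds\le\int_0^1\phi(x)\,dx\qquad\text{for all Borel }\phi\ge0. \tag{A.2}$$

Apply (A.2) to $\mathbf 1_B$, $\mathbf 1_BV_{zg}$ and $\mathbf 1_B(1-V_{zg})$, and take expectations using the independence of $S_g$. The measures in (4) are thus dominated by Lebesgue measure. Their densities satisfy $\pi\le1$, $L_z\le\mu_z$ and $\pi-L_z\le1-\mu_z$ almost everywhere.

**Part (ii).** We construct the games, then the outcomes, and then compute the curve.

*Games.* The family $\nu_s$ is stochastically nondecreasing because $\mathbf P_g(s)$ is nondecreasing. Give each new group a path $\mathbf W$ from Lemma A.1. Let its breakpoints be $0=s_0<\dots<s_J=1$, with value $(p_{0k},p_{1k})$ on $(s_{k-1},s_k]$. Each step has positive length and $C_g>0$, so $c_k=p_{1k}-p_{0k}>0$ for all $k$ almost surely. Put

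$$\ell_k(s)=p_{0k}+c_ks,\qquad x_k=\ell_k(s_k).$$

Then $\ell_k\le\ell_{k+1}$ on $[0,1]$, and $x_1<\dots<x_J$. Partition $[0,1]$ into intervals $I_1,\dots,I_J$, closed on the right, with cut points $x_1,\dots,x_{J-1}$. Set $F_z=p_{zk}$ on $I_k$. These functions are nondecreasing, so they define a threshold game. It is one-sided if every $\nu_s$ is concentrated on $\{0\}\times[0,1]$.

Let $s\in(s_{k-1},s_k]$. On $I_j$ the right side of (3) equals $\ell_j(s)$. For $j<k$ this exceeds $\ell_j(s_j)=x_j$, so $I_j$ contains no solution. The point $\ell_k(s)$ lies in $I_k$ and is the only solution there. The least equilibrium is therefore $X(s)=\ell_k(s)$, and its take-up rates are $\mathbf P(s)=\mathbf W(s)$.

*Outcomes.* The path $X$ is strictly increasing. Let $\mathcal X$ be its image, which is a finite union of intervals. Write the true conditional distribution of $O_g(X_g)$ given $(S_g,\mathbf P_g(S_g))=(s,\mathbf p)$ as that of $\Psi(s,\mathbf p,U)$, with $U$ uniform. Give each new group an independent $U$ and set

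$$O(X(s))=\Psi(s,\mathbf W(s),U).$$

This is well defined because $X$ is injective. At $x\notin\mathcal X$, let both potential outcomes have mean $\eta(x)$ in every stratum, where $\eta:[0,1]\to[0,1]$ is any measurable function.

Since $S_g$ has a density, $(S_g,\mathbf W(S_g),O(X(S_g)))$ has the same distribution as its true counterpart. The new population is thus observationally equivalent to the true one for every $\eta$.

*The curve.* On each step $X'=c_k=C$. So for every Borel set $B$,

$$\int_{B\cap\mathcal X}V_z(x)\,dx=\int_0^1\mathbf 1\{X(s)\in B\}\,V_z(X(s))\,C(s)\,ds,$$

and the same holds with $V_z$ replaced by one. Taking expectations and comparing with (4) gives $\mathbb E[V_z(x)\mathbf 1\{x\in\mathcal X\}]=L_z(x)$ and $\mathbb P(x\in\mathcal X)=\pi(x)$ almost everywhere. The new population therefore has

$$\mu_z=L_z+\eta\,(1-\pi).$$

Every measurable function satisfying (5) has this form almost everywhere. ∎

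### Proof of Theorem 3

**The bounds are valid.** For $0<s_1<s_2<1$ and a Borel set $B$, a change of variables gives

$$\mathbb E\int_{s_1}^{s_2}\mathbf 1\{X_g(s)\in B\}X_g'(s)\,ds=\int_B\big\{\mathbb P(X_g(s_2)\ge x)-\mathbb P(X_g(s_1)\ge x)\big\}\,dx.$$

The right side depends only on the marginal distributions of the path. The left side is therefore unchanged if $X_g(s)$ is replaced by $\xi(s,W)$, with $W$ uniform. Since a finite measure is determined by its values on rectangles,

$$\mathbb E[X_g'(s)\mid X_g(s)=\xi(s,w)]=\xi_s(s,w)\quad\text{for almost every }(s,w).$$

This is a version of the identity of Hoderlein and Mammen (2007).

Write $M_g=M_L+(M_U-M_L)\zeta_g$, with $\zeta_g\in[0,1]$. Because $C_g=X_g/S_g$, the conditional mean of $\zeta_g$ is $\tau$. By continuity, $0\le\tau\le1$ everywhere. A second change of variables gives

$$\theta=\int_0^1\mathbb E[H_gC_gM_g\mid S_g=s]\,ds. \tag{A.3}$$

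A weight in $[0,1]$ with mean $\tau$ has the largest expected product with $H_g$ when it is placed on the top fraction $\tau$ of the distribution, and the smallest when it is placed on the bottom fraction. So the conditional mean of $H_g\zeta_g$ lies between $\int_0^\tau Q\,du$ and $\int_{1-\tau}^1Q\,du$. Hence $\theta_L\le\theta\le\theta_U$.

The distribution of $X_g(1-)$ is the limit of observed distributions. The condition on $\bar x$, and with it this argument, therefore applies to every observationally equivalent population that satisfies Assumptions 4 and 7.

**The bounds are sharp.** We rearrange the groups' ranks by a measure-preserving flow. Hyvärinen and Pajunen (1999) use measure-preserving maps in a similar way to show non-uniqueness in a different problem. Define the continuous functions

$$a_-=\frac{M_L\xi/s-\xi_s}{\xi_w}\le0,\qquad a_+=\frac{M_U\xi/s-\xi_s}{\xi_w}\ge0.$$

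Call a function $a(s,w,u)$ *admissible* if it is smooth with compact support in $(0,1)^3$, satisfies $\int_0^1a\,du=0$ for all $(s,w)$, and obeys $a_-<a<a_+$ wherever $a\ne0$.

Given an admissible $a$, the function $\psi(s,w,u)=\int_0^ua(s,w,v)\,dv$ is also smooth with compact support. Draw $(w(0),u(0))$ uniformly from the unit square and solve

$$w'(s)=\psi_u(s,w,u),\qquad u'(s)=-\psi_w(s,w,u).$$

The vector field has compact support and zero divergence, so $(w(s),u(s))$ is uniform on the square for every $s$.

Set $X(s)=\xi(s,w(s))$, which lies in $(0,s]$. Its derivative is $\xi_s+\xi_wa$. This is positive and lies in $[M_L\xi/s,\,M_U\xi/s]$, so Assumption 7 holds. To make the path an equilibrium, put $F_1(X(s))=X(s)/s$, and $F_1(x)=X(1-)$ for $x\ge X(1-)$. Then $X(s)$ is the only positive solution of (3). For $x>0$, the function $F_1$ is nondecreasing if $M_L\ge1$ and nonincreasing if $M_U\le1$.

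Using one further independent uniform variable, draw $O(X(s))$ from the true conditional distribution of $O_g(X_g)$ given

$$S_g=s,\qquad X_g=\xi(s,w(s)),\qquad H_g=Q(s,w(s),u(s)).$$

Set outcomes to zero at all other take-up rates. Because $(w(s),u(s))$ is uniform, this population is observationally equivalent to the true one. By (A.3), its target is

$$\theta(a)=\iiint Q\,(\xi_s+\xi_wa)\,du\,dw\,ds.$$

The integrand is bounded by a constant that does not depend on $a$.

Now let $a^*=a_+\mathbf 1\{u>1-\tau\}+a_-\mathbf 1\{u\le1-\tau\}$. Then $\int_0^1a^*du=0$, and the formula for $\theta(a^*)$ gives $\theta_U$. Moreover $a^*=0$ when $(s,w)$ lies outside the open set $\Omega=\{0<\tau<1\}$, and $a_-<0<a_+$ on $\Omega$.

To approximate $a^*$, take a compact set $\mathcal K\subset\Omega$ and $0<\epsilon<1/2$, and form

$$(1-\epsilon)\,\mathbf 1_{\mathcal K}(s,w)\,\mathbf 1\{\epsilon<u<1-\epsilon\}\;a^*\!\Big(s,w,\frac{u-\epsilon}{1-2\epsilon}\Big).$$

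Convolve this function with a smooth probability kernel of small radius. Its integral over $u$ remains zero. Near $\mathcal K$ the functions $a_\pm$ are uniformly continuous and bounded away from zero, so the result is admissible once the radius is small enough.

Let $\mathcal K\uparrow\Omega$, and let $\epsilon$ and the radius tend to zero. We obtain admissible functions that converge to $a^*$ in measure, so $\theta(a)\to\theta_U$ by bounded convergence. Reversing the order of $u$ in $a^*$ gives $\theta_L$ in the same way.

If $a$ is admissible then so is $ta$ for $0\le t\le1$. The identified set therefore contains $\theta(0)$ and every point of $(\theta_L,\theta_U)$. Finally, since $Q$ is nondecreasing in $u$, we have $\int_{1-\tau}^1Q\,du=\int_0^\tau Q\,du$ if and only if $\tau\in\{0,1\}$ or $Q$ is constant in $u$. ∎

### Proof of Lemma 1

Under one-sided non-compliance $X_g=S_gC_g$, so $\bar Y_{0g}/C_g=\alpha_g/C_g+\gamma_gS_g$. Therefore

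$$\mathbb E[\gamma_g]=\Delta(\bar Y_{0g}/C_g)+\frac{\mathbb E\big[\alpha_g\{1/C_g(s)-1/C_g(s')\}\big]}{s'-s}.$$

The term in braces is nonnegative by Assumption 5, and $\alpha_g=V_{0g}(0)\in[0,1]$. ∎

### Proof of Theorem 4

A member with $Z_{ig}=z$ has $R_{ig}=R_g-z$, and such a member exists exactly when $z\le R_g\le m+z$. Because members are labeled at random,

$$\mathbb E[\Gamma_g(h)]=\frac1n\sum_{r=0}^m\mathbb E\big[\widehat C_{ig}\,h(\bar D_{ig},Y_{ig})\mid Z_{ig}=z,\ R_{ig}=r\big].$$

Summing over the possible values $x$ of $\bar D_{ig}$ and using (2),

$$\begin{aligned}\mathbb E[\widehat\theta_L]&=\frac1n\sum_x\{\omega L_z^n-\omega_-(1-\pi_z^n)\}=\theta_L^n,\\ \mathbb E[\widehat\theta_U]&=\frac1n\sum_x\{\omega L_z^n+\omega_+(1-\pi_z^n)\}=\theta_U^n.\end{aligned}$$

Since $|\widehat C_{ig}|$, $|h_L|$ and $|h_U|$ are at most one, $|\Gamma_g|\le1/\kappa$. This gives the variance bound. By Hoeffding's inequality, each of the events $\widehat\theta_L>\theta_L^n+e$ and $\widehat\theta_U<\theta_U^n-e$ has probability at most $\exp(-G\kappa^2e^2/2)=\alpha/2$. ∎

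### Proof of Theorem 5

Use the games, and the outcomes on $\mathcal X$, from the proof of Theorem 2(ii). For $0<\delta<1$, call a group *regular* if $J\le1/\delta$ and $\min_kc_k\ge\delta$. In a regular group, let $\mathcal H_\delta$ be the set of $x\in[0,1]$ at distance more than $\delta$ from $\mathcal X$. In other groups, let $\mathcal H_\delta$ be empty.

On $\mathcal H_\delta$, set all outcomes to $\mathbf 1\{\omega(x)>0\}$ in the first population and to $\mathbf 1\{\omega(x)<0\}$ in the second. At all other points outside $\mathcal X$, set them to zero. Both populations are observationally equivalent to the true one.

**Part (i).** The two values of $\theta^n$ differ by

$$\mathbb E\Big[\frac1n\sum_t|\omega(t/m)|\,\mathbf 1\{t/m\in\mathcal H_\delta\}\Big].$$

Since $\mathcal H_\delta$ is a finite union of intervals, this converges to $\mathbb E\int_{\mathcal H_\delta}|\omega|\,dx$ as $n\to\infty$. As $\delta\downarrow0$, that limit increases to $\mathbb E\int_{[0,1]\setminus\mathcal X}|\omega|\,dx=\int|\omega|(1-\pi)\,dx$. Fix $\delta$ so that the shortfall is below $\varepsilon/2$.

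**Part (ii).** Use the same groups, members and offers in both versions. Their data then agree unless $\bar D_{ig}\in\mathcal H_\delta$ for some $i$.

Condition on a regular group and on $S_g=s$. Let $\mathcal N_k$ be the set of sampled members whose first coordinate is below $p_{zk}$, where $z$ is that member's offer. Then $|\mathcal N_k|\sim\text{Binomial}(n,\ell_k(s))$. By Hoeffding's inequality, with probability at least $1-Ke^{-cn}$, both $|\mathcal N_k|/m$ and $(|\mathcal N_k|-1)/m$ are within $\delta^2/2$ of $\ell_k(s)$ for every $k$. The constants depend only on $\delta$. We show that on this event no $\bar D_{ig}$ lies in $\mathcal H_\delta$, provided that $1/m<\delta$.

The set of takers contains $\mathcal N_1$ and is contained in $\mathcal N_J$. So every $\bar D_{ig}$ lies in $[\ell_1(0)-\delta,\ \ell_J(1)+\delta]$. It remains to consider the gap in $\mathcal X$ between $x_k$ and $\ell_{k+1}(s_k)$, for each $k<J$.

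Suppose first that $s\le s_k-\delta/2$. Since $c_k\ge\delta$, we have $|\mathcal N_k|/m\le x_k$. The best response to any subset of $\mathcal N_k$ is then a subset of $\mathcal N_k$. Iterating best responses from the empty set shows that the least equilibrium lies in $\mathcal N_k$. Hence $\bar D_{ig}\le x_k$ for all $i$.

Suppose instead that $s>s_k-\delta/2$ and that $\bar D_{ig}>x_k+\delta$ for some $i$. Neighbor take-up rates within a group differ by at most $1/m$, so all of them exceed $x_k$. Every member of $\mathcal N_{k+1}$ then takes up, and

$$\bar D_{ig}\ge\ell_{k+1}(s)-\delta^2/2\ge\ell_{k+1}(s_k)-\delta.$$

In neither case does any $\bar D_{ig}$ lie in the gap at distance more than $\delta$ from its ends. This proves (ii).

The distributions of $G$ groups are therefore within $GKe^{-cn}$ in total variation. An interval with the stated coverage thus contains both values of $\theta^n$, in either version, with probability at least $1-2\alpha-GKe^{-cn}$. ∎
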